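\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\b}{\mathbf{b}}
\renewcommand{\c}{\mathbf{c}}
\renewcommand{\d}{\mathbf{d}}
\renewcommand{\r}{\mathbf{r}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\av}{av}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
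\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}

\title{How Large Are the Dual Variables of the\\ Online Alternating Direction Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online alternating direction method (OADM) of Wang and Banerjee has its best feasibility guarantees under the hypothesis that its dual variables stay bounded. We determine how large these variables can be when the losses have bounded subgradients, the regularizer is any closed convex function, and the first block of the $m$ linear constraints has full row rank. For every fixed $m$, the dual variables are bounded uniformly over the horizon and the regularizer. The best such bound is exponential in $m$, although $\sqrt m$ suffices for separable problems. When $m$ is unrestricted, we find the exact worst case of the method without a proximal term: after $T$ rounds the normalized squared norm is $1+\frac13+\dots+\frac1{2T-1}$, attained by a weighted $\ell_1$ regularizer. We also find a threshold. Arbitrarily small losses can amplify the dual variable by a fixed factor if and only if $m\ge4$. The growth rates extend to OADM with a Euclidean proximal term. As a by-product, gradient flows of convex functions on $\R^m$ with bounded forcing are Lipschitz, with a constant that does not depend on the function.
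\end{abstract}

\section{Introduction}

Variable splitting lets an online algorithm treat a loss and a regularizer separately, at the price of a linear constraint that holds only approximately. Wang and Banerjee~\cite{wb} proposed the online alternating direction method (OADM) for the problem
\begin{equation}\label{eq:pm}
\min_{\x,\z}\ \sum_{t=1}^T\big(f_t(\x)+g(\z)\big)\quad\text{s.t.}\quad \bA\x+\bB\z=\c~,
\end{equation}
where $\bA\in\R^{m\times n_1}$, $\bB\in\R^{m\times n_2}$ and the convex losses $f_t$ arrive one at a time. Each round performs one step of the alternating direction method (ADM), with a penalty $\rho$ and an optional proximal term of weight $\eta$. They proved $O(\sqrt T)$ bounds on the regret and on the cumulative squared constraint violation, and $O(\log T)$ bounds under strong convexity.

Four further results, Theorems 5, 7, 9 and 11 of~\cite{wb}, reduce the violation to a constant. Each assumes that the dual variables satisfy $\|\y_t\|\le D$. This is a hypothesis on the output of the algorithm, and~\cite{wb} cautions that $\y_t$ may be large because it accumulates all past residuals. Summing the inequalities of~\cite{wb} with $\rho$ of order $\sqrt T$ gives only $\|\y_T\|=O(T^{3/4})$. In this paper, we ask whether the hypothesis is true and what the best value of $D$ is. For a constant penalty, $\y_T/(\rho T)$ is the residual of the averaged iterate, so we are also asking how feasible that iterate is.

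The usual ways to bound a dual variable do not answer this question. In batch ADM the iterates approach a fixed saddle point~\cite{boyd}, but online the saddle point changes arbitrarily between rounds. Tracking bounds for time-varying ADM use strong convexity or regularization~\cite{zdh}. In online learning with long term constraints, the dual process is controlled through a Slater point and Lipschitz data~\cite{yn}, or by changing its update~\cite{mjy,yll}. Here the algorithm is given, and $g$ may be infinite or arbitrarily steep. For $\eta=0$, OADM is a proximal point method with bounded, non-summable errors. The energy estimate behind Brezis's $L^2$ regularity theorem~\cite{brezis,ah} then bounds the time average of $\|\y_t\|^2$, which gives $O(\sqrt T)$ for a single iterate.

Table~\ref{tbl} shows the answer. Its unit is $G=G_f/\sqrt{\lambda^{\bA}_{\min}}$, where $G_f$ bounds the subgradients of the losses and $\lambda_{\min}^{\bA}>0$ is the least eigenvalue of $\bA\bA^T$. Every Lagrange multiplier of a single round's problem has norm at most $G$.

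\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|}
\hline
Worst case of $\|\y_T\|/G$ & given $T$, any $m$ & given $m$, any $T$\\
\hline
$\eta=0$ & exactly $\big(1+\frac13+\dots+\frac1{2T-1}\big)^{1/2}$ & $e^{\Theta(m)}$\\
\hline
$\eta>0$, with $\eta/(\rho\lambda^{\bA}_{\min})$ fixed & $\Theta(\sqrt{\log T})$ & $e^{\Theta(m)}$\\
\hline
\end{tabular}
\caption{Size of the dual variable of OADM with constant parameters and $\y_0=\mathbf 0$. The worst case is over the losses, the regularizer and the constraints.}
\label{tbl}
\end{table}

The contributions are the following.
\begin{itemize}
\item The dual variables are bounded for every fixed number of constraints (Theorems~\ref{thm:bounded} and~\ref{thm:eta}). This removes the hypothesis from Theorems 9 and 11 of~\cite{wb}. It also removes it from Theorems 5 and 7 when $\bA$ has full row rank, the proximal term is Euclidean and the initial point is feasible.
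\item The exponential dependence on $m$ is necessary. Growth of order $\sqrt{\log T}$ already occurs with $O(\log\log T)$ constraints (Theorem~\ref{thm:lower}).
\item For $\eta=0$ we give the exact dimension-free worst case, for every horizon and every penalty schedule (Theorem~\ref{thm:exact}).
\item Without losses the dual norm cannot increase. This monotonicity is uniformly stable under small losses exactly when $m\le3$ (Theorem~\ref{thm:four}).
\end{itemize}

Section 2 derives the recursion for the dual variables. Sections 3 and 4 analyze the scenarios $\eta=0$ and $\eta>0$. Section 5 gives consequences and connections to related work, and Section 6 concludes.

\section{OADM and Its Dual Sequence}

All norms are Euclidean, and $H_T=\sum_{t=1}^T1/t$. We index the iterates from $0$, one lower than in~\cite{wb}. Given $\rho_t>0$ and $\eta_t\ge0$, round $t$ of OADM computes
\begin{align}
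\x_t&\in\argmin_\x\Big\{f_t(\x)+\ip{\y_{t-1}}{\bA\x}+\frac{\rho_t}2\|\bA\x+\bB\z_{t-1}-\c\|^2+\frac{\eta_t}2\|\x-\x_{t-1}\|^2\Big\}~,\label{eq:x}\\
\z_t&\in\argmin_\z\Big\{g(\z)+\ip{\y_{t-1}}{\bB\z}+\frac{\rho_t}2\|\bA\x_t+\bB\z-\c\|^2\Big\}~,\label{eq:z}\\
\y_t&=\y_{t-1}+\rho_t\r_t~,\qquad\text{where }\r_t=\bA\x_t+\bB\z_t-\c~.\label{eq:y}
\end{align}
The following assumption is in force throughout.

\begin{asm}\label{asm}
\quad

(a) Each $f_t$ is finite and convex, and its subgradients at $\x_t$ have norm at most $G_f$. The function $g$ is closed, proper and convex. The minima in \eqref{eq:x} and \eqref{eq:z} are attained.

(b) $\bA$ has full row rank. We write $G=G_f/\sqrt{\lambda_{\min}^{\bA}}$.

(c) $-\bB^T\y_0\in\partial g(\z_0)$.
\end{asm}

The initialization of~\cite{wb} takes $\y_0=\mathbf 0$ and a minimizer $\z_0$ of $g$, so it satisfies (c). For $\eta=0$, \cite{wb} assumes that $\bA$ is invertible, which implies (b).

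The first lemma moves the dynamics to $\R^m$. Put
\[
\w_t=-\bB\z_t~,\qquad \v_t=\rho_t(\w_{t-1}-\w_t)~,\qquad\varphi(\w)=\inf\{g(\z):-\bB\z=\w\}~.
\]

\begin{lem}\label{lem:red}
The function $\varphi$ is proper and convex, $\y_t\in\partial\varphi(\w_t)$ for $t\ge0$, and for $t\ge1$,
\begin{equation}\label{eq:red}
\v_t=\y_t+\u_t+\eta_t(\bA\bA^T)^{-1}\bA(\x_t-\x_{t-1})
\end{equation}
with $\|\u_t\|\le G$. Conversely, let $\bA=\bI$, $\bB=-\bI$ and $\c=\mathbf 0$. Sequences that satisfy $\y_t\in\partial g(\w_t)$ and \eqref{eq:red}, with $\z_t=\w_t$ and $\x_t=\w_t+(\y_t-\y_{t-1})/\rho_t$ for $t\geq1$, form the run of OADM on the losses $f_t(\x)=\ip{\u_t}{\x}$.
\end{lem}
\begin{proof}
Optimality in \eqref{eq:z}, or (c) when $t=0$, gives $-\bB^T\y_t\in\partial g(\z_t)$. Hence $g(\z)\ge g(\z_t)+\ip{\y_t}{-\bB\z-\w_t}$ for all $\z$. So the convex function $\varphi$ is proper, $\varphi(\w_t)=g(\z_t)$ and $\y_t\in\partial\varphi(\w_t)$. By \eqref{eq:y}, optimality in \eqref{eq:x} reads
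\[
f_t'+\bA^T(\y_t-\v_t)+\eta_t(\x_t-\x_{t-1})=\mathbf 0~,\qquad f_t'\in\partial f_t(\x_t)~.
\]
Multiply by $(\bA\bA^T)^{-1}\bA$, whose norm is $1/\sqrt{\lambda^{\bA}_{\min}}$, and put $\u_t=(\bA\bA^T)^{-1}\bA f_t'$. In the converse, the stated relations are \eqref{eq:y} and the optimality conditions of two strongly convex subproblems.
\end{proof}

We call $(\w_t,\y_t,\u_t)$ a \emph{proximal sequence} if, for some proper convex $\varphi$,
\begin{equation}\label{eq:prox}
\y_t\in\partial\varphi(\w_t)\quad(0\le t\le T)~,\qquad \v_t=\rho_t(\w_{t-1}-\w_t)=\y_t+\u_t\quad(1\le t\le T)~.
\end{equation}
Thus OADM with $\eta=0$ generates a proximal sequence. We measure time backward from the last round:
\[
h_t=\frac1{\rho_t}~,\qquad\tau_s=\sum_{t=s+1}^Th_t~,\qquad\theta_t=\frac{h_t}{\tau_{t-1}}~,\qquad\av_s(a_t)=\frac1{\tau_s}\sum_{t=s+1}^Th_ta_t~.
\]
Note that $1-\theta_t=\tau_t/\tau_{t-1}$ and $\theta_T=1$. For a constant penalty, $\theta_t=1/(T-t+1)$. The next lemma compares a dual variable with all later ones.

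\begin{lem}\label{lem:win}
For a proximal sequence and $0\le s<T$,
\begin{gather}
\sum_{t=s+1}^Th_t\ip{\y_t-\y_s}{\v_t}\le0~,\label{eq:win1}\\
\av_s(\|\y_t\|^2)+\|\av_s(\v_t)-\y_s\|^2\le\|\y_s\|^2+\av_s(\|\u_t\|^2)~.\label{eq:win2}
\end{gather}
\end{lem}
\begin{proof}
The subgradient inequalities at $\w_t$ and at $\w_s$ give
\[
\sum_{t=s+1}^T\ip{\y_t}{\w_{t-1}-\w_t}\le\varphi(\w_s)-\varphi(\w_T)\le\ip{\y_s}{\w_s-\w_T}~,
\]
which is \eqref{eq:win1}. For \eqref{eq:win2}, substitute
$2\ip{\y_t-\y_s}{\v_t}=\|\y_t\|^2-\|\y_s\|^2+\|\v_t-\y_s\|^2-\|\u_t\|^2$
and apply Jensen's inequality to the third term.
\end{proof}

\section{Dual Analysis for OADM with $\eta=0$}

\subsection{Exact Worst Case in Unrestricted Dimension}

A suitable combination of the inequalities \eqref{eq:win1} gives the best bound that does not involve $m$.

\begin{thm}\label{thm:exact}
Let $\eta_t=0$ and let the penalties be arbitrary. Then
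\begin{equation}\label{eq:exact}
\|\y_T\|^2\le\|\y_0\|^2+G^2\sum_{t=1}^T\frac{\theta_t}{2-\theta_t}~.
\end{equation}
For every $T$ and every schedule, equality holds in an instance with $m=T$, the constraint $\x=\z$, linear losses, a weighted $\ell_1$ norm $g$, and $\z_0=\y_0=\mathbf 0$. For a constant penalty, the sum is $1+\frac13+\dots+\frac1{2T-1}$.
\end{thm}
\begin{proof}
Define $\b_0=\y_0$, $\bxi_t=\y_t-\b_{t-1}$ and $\b_t=\b_{t-1}+\theta_t\bxi_t$, so that $\b_T=\y_T$. Take the positive weights $\mu_0=1/\tau_0$ and $\mu_s=1/\tau_s-1/\tau_{s-1}$ for $1\le s<T$. Since $\b_s/\tau_s=\b_{s-1}/\tau_{s-1}+\mu_s\y_s$, we have
\[
\sum_{s<t}\mu_s=\frac1{\tau_{t-1}}~,\qquad\sum_{s<t}\mu_s\y_s=\frac{\b_{t-1}}{\tau_{t-1}}~.
\]
Summing \eqref{eq:win1} with these weights gives $\sum_t\theta_t\ip{\bxi_t}{\y_t+\u_t}\le0$. Moreover,
\[
2\theta_t\ip{\bxi_t}{\y_t}=\|\b_t\|^2-\|\b_{t-1}\|^2+\theta_t(2-\theta_t)\|\bxi_t\|^2~.
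\]
Telescoping and completing the square, we obtain
\[
\|\y_T\|^2-\|\y_0\|^2\le-\sum_{t=1}^T\theta_t\big((2-\theta_t)\|\bxi_t\|^2+2\ip{\bxi_t}{\u_t}\big)\le\sum_{t=1}^T\frac{\theta_t}{2-\theta_t}\|\u_t\|^2~.
\]

We turn to the example. With the convention $\theta_0=1$, define $\lambda_t>0$ by
\[
\lambda_t^2=G^2\left[\frac1{(2-\theta_t)^2}-\frac{(1-\theta_{t-1})^2}{(2-\theta_{t-1})^2}\right]~.
\]
This is possible because the first fraction exceeds $1/4$ and the second is less than $1/4$. Let $g(\z)=\sum_i\lambda_i|z_i|$ on $\R^T$, and let $\y_t=\sum_{i\le t}\lambda_i\e_i$ in the standard basis. Define $\b_t,\bxi_t$ as above, with $\bxi_0=\mathbf0$, and set $\w_t=\tau_t\b_t$. The vector $\w_t$ is nonnegative and supported on the first $t$ coordinates, so $\y_t\in\partial g(\w_t)$.

The sum $\bxi_t=(1-\theta_{t-1})\bxi_{t-1}+\lambda_t\e_t$ is orthogonal, so $\|\bxi_t\|=G/(2-\theta_t)$ by induction. Also,
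\[
\w_{t-1}-\w_t=h_t\b_{t-1}-\tau_t\theta_t\bxi_t=h_t\big(\y_t-(2-\theta_t)\bxi_t\big)~.
\]
Thus \eqref{eq:prox} holds with $\|\u_t\|=G$, and Lemma~\ref{lem:red} realizes the sequence as a run of OADM. Finally, since $\theta_0=\theta_T=1$,
\[
\|\y_T\|^2=\sum_{t=1}^T\lambda_t^2=G^2\sum_{t=1}^T\frac{1-(1-\theta_t)^2}{(2-\theta_t)^2}=G^2\sum_{t=1}^T\frac{\theta_t}{2-\theta_t}~.\qedhere
\]
\end{proof}

For $\y_0=\mathbf 0$ and a constant penalty, the worst case is therefore asymptotic to $G\sqrt{\frac12\log T}$, whatever the value of $\rho$.

\subsection{Boundedness for a Fixed Number of Constraints}

The example above uses a new direction in every round. We now show that unlimited growth requires an unlimited supply of directions. For use in Section~\ref{sec:eta}, we assume only that, for some $U>0$,
\begin{equation}\label{eq:U}
\av_s(\|\u_t\|^2)\le U^2\qquad\text{for all }0\le s<T~.
\end{equation}
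The following lemma attaches a vector to each level that the squared dual norm passes. Up to small errors, the vectors of all higher levels lie in the half-space $\{\q:\ip{\q}{\q_a}\le\|\q_a\|^2\}$.

\begin{lem}\label{lem:level}
Let a proximal sequence satisfy \eqref{eq:U}.

(a) $\|\y_T\|^2\le\|\y_0\|^2+U^2\sum_{t=1}^T\theta_t$.

(b) There are vectors $\q_a\in\R^m$, indexed by $\|\y_0\|^2+U^2<a\le\|\y_T\|^2$, such that
\begin{gather}
\sqrt a-2U\le\|\q_a\|\le\sqrt a+U~,\label{eq:lev1}\\
\ip{\q_b-\q_a}{\q_a}\le2U\|\q_a\|+4b\,e^{1-(b-a)/U^2}\qquad(a<b)~.\label{eq:lev2}
\end{gather}
\end{lem}
\begin{proof}
Write $M_s=\av_s(\|\y_t\|^2)$. Then $M_{T-1}=\|\y_T\|^2$, and \eqref{eq:win2} gives $M_s\le\|\y_s\|^2+U^2$. For $1\le s<T$,
\begin{equation}\label{eq:M}
M_{s-1}=\theta_s\|\y_s\|^2+(1-\theta_s)M_s~,
\end{equation}
and consequently
\begin{equation}\label{eq:Minc}
M_s-M_{s-1}=\theta_s(M_s-\|\y_s\|^2)\le U^2\theta_s\le U^2\log\frac{\tau_{s-1}}{\tau_s}~.
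\end{equation}
Summing the bound $U^2\theta_s$ and using $\theta_T=1$ proves (a).

For (b), let $s$ be the first index with $M_s\ge a$. The range of $a$ ensures $1\le s<T$. Set
\[
\q_a=\av_s(\v_t)=(\w_s-\w_T)/\tau_s~.
\]
Since $M_{s-1}<a\le M_s$, \eqref{eq:M} forces $\|\y_s\|^2<a$. By \eqref{eq:win2},
\[
a\le M_s+\|\q_a-\y_s\|^2\le\|\y_s\|^2+U^2\le a+U^2~.
\]
Hence $\|\q_a-\y_s\|\le U$, $M_s\le a+U^2$ and $\sqrt a-U\le\|\y_s\|\le\sqrt a$. This proves \eqref{eq:lev1}.

Let $s'\ge s$ be the index of a level $b>a$. By \eqref{eq:Minc},
\[
b-a-U^2\le M_{s'}-M_s\le U^2\log(\tau_s/\tau_{s'})~.
\]
Since $\w_s-\w_{s'}=\tau_s\q_a-\tau_{s'}\q_b$, monotonicity of $\partial\varphi$ gives
\[
\ip{\y_{s'}-\y_s}{\q_a}\le\frac{\tau_{s'}}{\tau_s}\ip{\y_{s'}-\y_s}{\q_b}\le e^{1-(b-a)/U^2}\cdot2\sqrt b\cdot2\sqrt b~,
\]
where we used $U\le\sqrt b$. Replacing $\y_s,\y_{s'}$ by $\q_a,\q_b$ on the left costs at most $2U\|\q_a\|$.
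\end{proof}

Vectors of well separated levels therefore make angles that are obtuse or nearly right. Only $O(m)$ such vectors fit in $\R^m$, which gives the main upper bound. Let $C_m=2^{12m+3}$.

\begin{thm}\label{thm:bounded}
A proximal sequence in $\R^m$ that satisfies \eqref{eq:U} has $\|\y_T\|\le C_m\max\{U,\|\y_0\|\}$. In particular, OADM with $\eta_t=0$, $\y_0=\mathbf 0$ and arbitrary penalties satisfies
\[
\sup_t\|\y_t\|\le C_mG~.
\]
\end{thm}
\begin{proof}
After increasing $U$ and rescaling, we may assume $\|\y_0\|\le U=1$. We may also assume $\|\y_T\|\ge8$. Let $I=\lfloor\log_2\|\y_T\|\rfloor$, and write $\q^i$ for the vector of level $4^i$, where $3\le i\le I$. By \eqref{eq:lev1}, $\frac342^i\le\|\q^i\|\le\frac542^i$. For $i<j$, the last term in \eqref{eq:lev2} is at most $4be^{1-3b/4}\le1$, where $b=4^j$. As $\|\q^i\|\ge6$,
\[
\ip{\q^j}{\q^i}\le(\|\q^i\|+1)^2\le\tfrac32\|\q^i\|^2~.
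\]
Let $\Gamma$ be the Gram matrix of the $N=I-2$ unit vectors $\q^i/\|\q^i\|$. We have shown that $\Gamma_{ij}\le\frac522^{-|i-j|}$ for $i\ne j$, so the positive entries in each row sum to at most $6$. The matrix $\Gamma$ is positive semidefinite, with trace $N$ and rank at most $m$. Also, $x^2+x\le2\max\{x,0\}$ on $[-1,1]$. Therefore
\[
\frac{N^2}m\le\sum_{i,j}\Gamma_{ij}^2\le\sum_{i,j}(\Gamma_{ij}^2+\Gamma_{ij})\le12N~.
\]
Thus $N\le12m$ and $\|\y_T\|<2^{N+3}\le C_m$.
\end{proof}

The bound does not depend on $T$, $g$, $\bB$, $\c$, the penalties or the dimensions of $\x$ and $\z$. It does not require the primal iterates to be bounded.

\subsection{An Exponential Lower Bound}

We next show that three additional constraints suffice to multiply the dual norm by a constant. The regularizer will be the support function of a fractal curve that moves away from the origin, although each of its points maximizes the linear function in its own direction.

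We use Assouad's theorem that $[0,1]$ with the metric $|s-t|^{1/2}$ has a bi-Lipschitz embedding in $\R^3$ (\cite[Section 4]{assouad}; see also~\cite{wu}). After translation and scaling, it provides a constant $\alpha\in(0,\frac12]$ and a map $\psi:[0,1]\to\R^3$ with $\psi(0)=\mathbf 0$ and
\begin{equation}\label{eq:assouad}
\alpha|s-t|\le\|\psi(s)-\psi(t)\|^2\le\tfrac12|s-t|~.
\end{equation}
Fix the absolute constant $\beta=1+\alpha/2>1$. Given $g$, call a path \emph{$\epsilon$-admissible} if, for each of its points $\b$, the set $\partial g(\b)$ contains a vector within distance $5\epsilon$ of $\b$.

\begin{lem}\label{lem:curve}
For every integer $J\ge0$ there are a finite sublinear function $g\ge0$ on $\R^{3J+1}$ and points $\p_0,\p_J$ with
\[
\|\p_0\|=1~,\qquad\|\p_J\|^2=\beta^J~,\qquad\p_0\in\partial g(\p_0)~,\qquad\p_J\in\partial g(\p_J)~.
\]
For each $\epsilon\in(0,1]$, these points are joined by an $\epsilon$-admissible polygonal path of length at most $\frac3\epsilon\cdot\frac{\beta^J-1}{\beta-1}$.
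\end{lem}
\begin{proof}
We first build one arc in $\R\times\R^3$. Let
\[
\sigma(s)=\Big(\sqrt{1-\|\psi(s)\|^2},\ \psi(s)\Big)~,\qquad R(s)=\sqrt{1+\alpha s/2}~,\qquad\omega(s)=R(s)\sigma(s)~.
\]
The function $\sqrt{1-\|\cdot\|^2}$ is $1$-Lipschitz on the ball of radius $1/\sqrt2$. So \eqref{eq:assouad} gives $\alpha|s-t|\le\|\sigma(s)-\sigma(t)\|^2\le|s-t|$. From the identity $\|\omega(s)-\omega(t)\|^2=(R(s)-R(t))^2+R(s)R(t)\|\sigma(s)-\sigma(t)\|^2$ we get
\begin{equation}\label{eq:holder}
\alpha|s-t|\le\|\omega(s)-\omega(t)\|^2\le2|s-t|~.
\end{equation}
Since $\|\omega(t)\|^2-\|\omega(s)\|^2=\alpha(t-s)/2$, it follows that for all $s,t$,
\begin{equation}\label{eq:margin}
\ip{\omega(t)-\omega(s)}{\omega(s)}=\frac{\alpha(t-s)}4-\frac12\|\omega(t)-\omega(s)\|^2\le-\frac14\|\omega(t)-\omega(s)\|^2~.
\end{equation}
Write $\omega=(\omega^{(1)},\omega^{(2)})\in\R\times\R^3$. The first component is nonnegative, and \eqref{eq:margin} with $s=0$ shows that it is at most $1$.

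We now chain $J$ copies. Let $V_0=\R$, $V_j=V_{j-1}\oplus\R^3$ and $\p_0=1\in V_0$. Define arc $j$ by
\[
\omega_j(s)=\big(\omega^{(1)}(s)\,\p_{j-1},\ \|\p_{j-1}\|\,\omega^{(2)}(s)\big)\in V_j~,\qquad\p_j=\omega_j(1)~.
\]
This is the image of $\omega$ under a linear similarity of ratio $\|\p_{j-1}\|$. It starts at $\p_{j-1}$, satisfies \eqref{eq:margin}, and has $\|\omega_j(s)\|^2\le\|\p_j\|^2=\beta^j$. Let $W$ be the compact set consisting of $\mathbf 0$, $\p_0$ and all the arcs, and let
\[
g(\z)=\max_{\y\in W}\ip{\y}{\z}~.
\]
Every maximizer belongs to $\partial g(\z)$. The case $J=0$ is now clear, so let $J\ge1$.

Suppose $\b$ lies in the convex hull of arc $j$. We claim that arc $j$ contains a maximizer for $\b$. The projection of $\b$ onto $V_{j-1}$ is a nonnegative multiple of $\p_{j-1}$. So $\ip{\y}{\b}\le\ip{\p_{j-1}}{\b}$ if $\y$ is zero or lies on an earlier arc. If $\y$ lies on a later arc, its projection onto $V_j$ is on the segment $[\mathbf 0,\p_j]$, so $\ip{\y}{\b}\le\max\{0,\ip{\p_j}{\b}\}$. This proves the claim.

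Let $\y$ be such a maximizer and $\q$ any point of arc $j$. By \eqref{eq:margin},
\[
0\le\ip{\y-\q}{\b}\le-\tfrac14\|\y-\q\|^2+\|\y-\q\|\,\|\b-\q\|~.
\]
Hence $\|\y-\b\|\le5\|\b-\q\|$. Taking $\b=\q$ gives the assertions about $\p_0$ and $\p_J$. It also follows that every chord of arc $j$ of length at most $\epsilon$ is $\epsilon$-admissible. By \eqref{eq:holder}, we obtain such chords by dividing $[0,1]$ into $\lceil2\beta^{j-1}/\epsilon^2\rceil\le3\beta^{j-1}/\epsilon^2$ equal parts. Summing their lengths over $j$ completes the proof.
\end{proof}

The next lemma shows that small losses can steer the dual variable along any admissible path.

\begin{lem}\label{lem:steer}
Let $g$ be finite and sublinear, with $\p\in\partial g(\p)$ and $\p'\in\partial g(\p')$. Suppose an $\epsilon$-admissible path of length at most $\epsilon H_T$ joins $\p$ to $\p'$. Then, for any constant penalty $\rho$, there is a proximal sequence for $g$ with
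\[
\w_0=T\p/\rho~,\qquad\y_0=\p~,\qquad\y_T=\p'~,\qquad\|\u_t\|\le6\epsilon~,\qquad\|\y_t-\y_{t-1}\|\le11\epsilon~.
\]
\end{lem}
\begin{proof}
Choose points $\p=\b_0,\b_1,\dots,\b_T=\p'$ on the path with $\|\b_t-\b_{t-1}\|\le\epsilon/(T-t+1)$. Choose $\y_t\in\partial g(\b_t)$ within $5\epsilon$ of $\b_t$, with $\y_0=\p$ and $\y_T=\p'$. Put $\w_t=(T-t)\b_t/\rho$. Sublinearity gives $\partial g(\b_t)\subseteq\partial g(\w_t)$. The bounds follow from the triangle inequality, since
\[
\u_t=\rho(\w_{t-1}-\w_t)-\y_t=(\b_t-\y_t)+(T-t+1)(\b_{t-1}-\b_t)~.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For all $m,T\ge1$ and every constant penalty, there is an instance with the constraint $\x=\z$ in $\R^m$, linear losses and $\z_0=\y_0=\mathbf 0$ on which OADM with $\eta=0$ has
\[
\|\y_T\|\ge c_0\,G\min\big\{\beta^{m/6},\sqrt{H_T}\big\}~.
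\]
\end{thm}
\begin{proof}
Let $J\ge0$ be the largest integer with $3J+1\le m$ and $1+3(\beta^J-1)/(\beta-1)\le H_T$. Apply Lemma~\ref{lem:curve} with $\epsilon=1$, and let $g$ ignore any remaining coordinates. Put the segment $[\mathbf 0,\p_0]$ in front of the path. It is $1$-admissible because $\p_0$ is a subgradient at each of its points, and $\mathbf 0\in\partial g(\mathbf 0)$ because $g\ge0$.

Lemma~\ref{lem:steer} gives a proximal sequence with $\w_0=\y_0=\mathbf 0$, $\|\u_t\|\le6$ and $\|\y_T\|=\beta^{J/2}$. Multiply $g$ and the sequence by $G/6$ and apply Lemma~\ref{lem:red}. By the maximality of $J$, we have $\beta^{J+1}\ge\min\{\beta^{m/3},(\beta-1)H_T/3\}$.
\end{proof}

\subsection{Small Losses and a Threshold at Four Constraints}

Lemmas 3 and 4 of~\cite{wb} show that the residual $\|\bA\x_t+\bB\z_{t-1}-\c\|$ of batch ADM never increases. For $\eta=0$, \eqref{eq:y} and \eqref{eq:red} show that this residual equals $\|\y_{t-1}+\u_t\|/\rho_t$. One may expect it to be almost monotone online when the losses are almost zero. To make this precise, define
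\[
\Lambda_m=\lim_{\epsilon\downarrow0}\ \sup\big\{\|\y_T\|:\ \|\y_0\|\le1,\ G\le\epsilon\big\}~.
\]
The supremum is over all horizons, penalties and instances with $m$ constraints, for $\eta=0$. At $\epsilon=0$ it equals $1$: Theorem~\ref{thm:exact} gives the upper bound, and a linear $g$ attains it. Hence $\Lambda_m\ge1$.

\begin{thm}\label{thm:four}
$\Lambda_m=1$ for $m\le3$. For $m\ge4$, we have $1<\beta^{\lfloor(m-1)/3\rfloor/2}\le\Lambda_m\le C_m$.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:bounded}. For the lower bound, apply Lemmas~\ref{lem:curve}, \ref{lem:steer} and~\ref{lem:red} with $J=\lfloor(m-1)/3\rfloor$, an arbitrarily small $\epsilon$, and $T$ large enough.

Now let $m\le3$, and suppose that $\Lambda_m^2>1+\delta$ with $0<\delta<1$. Apply Lemma~\ref{lem:level}(b) to runs with $\|\y_T\|^2\ge1+\delta$ and $U\to0$. Along a diagonal subsequence, $\q_a$ converges for every rational $a\in(1,1+\delta)$. The limits satisfy $\|\q_a\|^2=a$, and $\ip{\q_b}{\q_a}\le a$ for $a<b$. Their closure is a compact set $E\subset\R^3$ whose norms fill $[1,\sqrt{1+\delta}]$, and
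\[
\ip{\q}{\q'}\le\min\{\|\q\|^2,\|\q'\|^2\}\qquad(\q,\q'\in E)~.
\]
Write $\q=e^\ell\sigma$ with $\sigma$ on the unit sphere $S^2$ and $0\le\ell\le1$. Then
\begin{equation}\label{eq:flat}
\|\sigma-\sigma'\|^2\ge2\big(1-e^{-|\ell-\ell'|}\big)\ge|\ell-\ell'|~.
\end{equation}
So $\ell$ is a function of $\sigma$ on a compact set $F\subseteq S^2$, and $\ell(F)$ is an interval of positive length. We obtain a contradiction by showing that $\ell(F)$ has measure zero, using a Sard-type argument as in~\cite{ferry}.

The points of $F$ that are not density points have area zero. They can be covered by caps with an arbitrarily small sum of squared radii, so their image is null by \eqref{eq:flat}.

Fix an integer $N\geq1$ and a density point $\sigma\in F$. For small $r$, every point of the geodesic cap $B(\sigma,r)$ is within $r/N$ of $F$. By subdividing a geodesic, we can join $\sigma$ to any $\sigma'\in F\cap B(\sigma,r)$ by a chain in $F$ of $N$ steps, each of length at most $3r/N$. Then \eqref{eq:flat} gives $|\ell(\sigma')-\ell(\sigma)|\le9r^2/N$. By the Vitali covering lemma, the density points are covered by countably many such caps $B(\sigma_i,r_i)$, with $r_i\le1$ and the caps $B(\sigma_i,r_i/5)$ disjoint. Thus $\sum_ir_i^2$ is at most an absolute constant, and the image of the density points has outer measure $O(1/N)$. Let $N\to\infty$.
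\end{proof}

For $m\ge4$, the lower bound uses constant penalties and the same regularizer for every $\epsilon$.

\section{Dual Analysis for OADM with $\eta>0$}\label{sec:eta}

In both parameter settings of~\cite{wb}, the ratio $\eta_t/\rho_t$ does not depend on $t$. In this section we assume
\begin{equation}\label{eq:start}
\eta_t=\nu\rho_t~,\qquad\y_0=\mathbf 0~,\qquad\bA\x_0+\bB\z_0=\c~.
\end{equation}
The last condition can always be met, since $\bA$ has full row rank. Put $\kappa=\nu/\lambda^{\bA}_{\min}$ and
\[
\bK=\nu(\bA\bA^T)^{-1}~,\qquad\bP=(\bI+\bK)^{-1}~,\qquad\bQ=\bP\bK=\bI-\bP~.
\]
These matrices commute and satisfy $\bK\preceq\kappa\bI$, $(1+\kappa)^{-1}\bI\preceq\bP\preceq\bI$ and $\bQ\preceq\kappa\bP$. We write $\|\y\|_\bP^2=\y^T\bP\y$, and similarly for $\bQ$. With $\rho_0=\rho_1$, let
\[
\gamma_t=\rho_t/\rho_{t-1}~,\qquad\d_t=\rho_t\r_t~,\qquad\bDel_t=\d_t-\gamma_t\d_{t-1}~.
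\]
Thus $\d_0=\mathbf 0$, and $\d_t=\y_t-\y_{t-1}$ for $t\ge1$. The following lemma treats the proximal term as an additional error, whose size is paid for by the decrease of an energy.

\begin{lem}\label{lem:eta}
Let \eqref{eq:start} hold and $\gamma_t\ge1$. Define $E_t=\|\y_t\|_\bP^2+\|\d_t\|_\bQ^2$ and $\delta_t=\|\d_t+\u_t\|_\bP^2+\|\bDel_t\|_\bQ^2$. Then
\begin{equation}\label{eq:energy}
E_t+\delta_t\le\gamma_t^2E_{t-1}+G^2~.
\end{equation}
Moreover, $(\bP^{-1/2}\w_t,\bP^{1/2}\y_t,\u_t')$ is a proximal sequence for $\u_t'=\bP^{1/2}(\u_t+\bK\bDel_t)$, and
\begin{equation}\label{eq:uprime}
\|\u_t'\|^2\le(1+\kappa)(G^2+\delta_t)~,\qquad\|\d_t\|_\bQ^2\le2\kappa(G^2+\delta_t)~.
\end{equation}
\end{lem}
\begin{proof}
Since $\rho_t\bA(\x_t-\x_{t-1})=\bDel_t-\v_t$, equation \eqref{eq:red} is equivalent to
\begin{equation}\label{eq:veta}
\v_t=\bP(\y_t+\u_t)+\bQ\bDel_t~.
\end{equation}
Multiplying by $\bP^{-1/2}$ gives \eqref{eq:prox} for the function $\varphi(\bP^{1/2}\,\cdot)$. Monotonicity of $\partial\varphi$ and \eqref{eq:veta} give
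\[
0\ge2\ip{\d_t}{\v_t}=E_t+\delta_t-\|\y_{t-1}\|_\bP^2-\gamma_t^2\|\d_{t-1}\|_\bQ^2-\|\u_t\|_\bP^2~,
\]
which implies \eqref{eq:energy}. Finally, $\|\u_t'\|\le G+\sqrt{\kappa\delta_t}$ and $\|\d_t\|_\bQ\le\sqrt\kappa\,\|\d_t\|_\bP\le\sqrt\kappa\,(G+\sqrt{\delta_t})$. The Cauchy--Schwarz inequality gives \eqref{eq:uprime}.
\end{proof}

We do not bound the individual errors $\u_t'$. Instead, we stop the run at a time of maximal energy, where their averages satisfy \eqref{eq:U}.

\begin{thm}\label{thm:eta}
Let \eqref{eq:start} hold.

(a) For a constant penalty, $\|\y_T\|\le\sqrt6\,(1+\kappa)\,G\min\{C_m,\sqrt{H_T}\}$.

(b) If $\rho_t$ is nondecreasing and $\rho_t/t$ is nonincreasing, then $\sup_t\|\y_t\|\le30(1+\kappa)^{3/2}C_m^3G$.

(c) For all $m,T,\kappa$ and every constant penalty, there is an instance with
\[
\|\y_T\|\ge\frac{c_0\,G}{1+4\kappa}\min\big\{\beta^{m/6},\sqrt{H_T}\big\}~.
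\]
\end{thm}
\begin{proof}
Choose $n\in\{1,\dots,T\}$ that maximizes $E_n$, and note that $E_0=0$ and $\|\y_T\|^2\le(1+\kappa)E_n$. In (a) and (b), the results of Section 3 are applied to the sequence of Lemma~\ref{lem:eta} with final time $n$.

(a) Summing \eqref{eq:energy} gives $\sum_{t=s+1}^n\delta_t\le(n-s)G^2$ for all $s<n$. By \eqref{eq:uprime}, condition \eqref{eq:U} holds with $U^2=2(1+\kappa)G^2$, and $\|\d_n\|_\bQ^2\le2U^2$. Lemma~\ref{lem:level}(a) and Theorem~\ref{thm:bounded} give $\|\y_n\|_\bP^2\le U^2\min\{C_m^2,H_T\}$. Hence $E_n\le3U^2\min\{C_m^2,H_T\}$.

(b) Here $1\le\gamma_t\le t/(t-1)$ for $t\ge2$. Dividing \eqref{eq:energy} by $t^2$ and summing gives $E_t\le2t^2G^2$. Let $L=C_m^2+2$ and $t_0=\lceil8(1+\kappa)L\rceil$. We claim that $E_n\le8Lt_0^2G^2$. This is clear if $n\le t_0$.

Otherwise, put $F_t=E_n-E_t\in[0,E_n]$. For $t_0<t\le n$ we have $\gamma_t^2-1\le3/t_0$ and $0\le h_{t-1}-h_t\le h_t/t_0$. So \eqref{eq:energy} gives
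\[
h_t\delta_t\le h_t\Big(F_t-F_{t-1}+G^2+\frac{3E_n}{t_0}\Big)\le h_tF_t-h_{t-1}F_{t-1}+h_t\Big(G^2+\frac{4E_n}{t_0}\Big)~.
\]
Sum over $s<t\le n$ for any $s\ge t_0$, and use $F_n=0$. By \eqref{eq:uprime}, the sequence started at time $t_0$ satisfies \eqref{eq:U} with $U^2=(1+\kappa)(2G^2+4E_n/t_0)$, and again $\|\d_n\|_\bQ^2\le2U^2$. Theorem~\ref{thm:bounded} yields
\[
E_n\le L(U^2+E_{t_0})\le\tfrac12E_n+2L(1+\kappa+t_0^2)G^2~,
\]
which proves the claim. The stated bound follows from $t_0\le9(1+\kappa)L$ and $L\le1.1\,C_m^2$.

(c) Take the sequence in the proof of Theorem~\ref{thm:lower} before the final scaling, with $\x_0=\mathbf 0$. Here $\bA=\bI$ and $\bK=\kappa\bI$, and Lemma~\ref{lem:steer} gives $\|\bDel_t\|\le22$. Replace $\w_t$ by $\w_t/(1+\kappa)$ and $\u_t$ by $\u_t-\kappa\bDel_t$. Then \eqref{eq:veta} holds, and $\y_t\in\partial g(\w_t)$ still holds by sublinearity. The new errors have norm at most $6(1+4\kappa)$. Rescale and apply Lemma~\ref{lem:red}.
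\end{proof}

\section{Further Discussions}

\subsection{Constraint Violation}

The regret for constraint violation in~\cite{wb} is $R^c(T)=\sum_{t=1}^T\big(\|\r_t\|^2+\|\bB\z_t-\bB\z_{t-1}\|^2\big)$. Our bounds control each of its terms.

\begin{cor}\label{cor:cst}
For OADM with $\y_0=\mathbf0$, let $D\ge G$ be the bound on the dual variables from Theorem~\ref{thm:bounded} or Theorem~\ref{thm:eta}(a) or (b). Then, in every round,
\[
\|\r_t\|\le\frac{2D}{\rho_t}~,\qquad\|\bB\z_t-\bB\z_{t-1}\|\le\frac{8D}{\rho_t}~,
\]
and hence $R^c(T)\le68D^2\sum_{t=1}^T\rho_t^{-2}$. For a constant penalty, the sum of $\r_t$ over any interval of rounds has norm at most $2D/\rho$.
\end{cor}
\begin{proof}
The assertions on $\r_t$ follow from \eqref{eq:y}. We have $\|\v_t\|\le D+G$ when $\eta=0$. When $\eta>0$, we have $\gamma_t\le2$, so $\|\bDel_t\|\le6D$ and \eqref{eq:veta} gives $\|\v_t\|\le7D+G$.
\end{proof}

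Fix $m$ and $\kappa$. With the penalty of order $\sqrt T$ used in~\cite{wb}, every round has violation $O(T^{-1/2})$ and the averaged iterate has violation $O(T^{-3/2})$. With the linearly growing penalty used for strongly convex problems, round $t$ has violation $O(1/t)$. In both cases $R^c(T)=O(1)$.

\subsection{Separable Problems}

Let $\eta=0$ and $\y_0=\mathbf 0$, and suppose that $\varphi$ is separable in some orthonormal basis. Examples are quadratics and weighted $\ell_1$ norms under the constraint $\x=\z$. Monotonicity in coordinate $i$ gives $(y_{t,i}-y_{t-1,i})(y_{t,i}+u_{t,i})\le0$, so $y_{t,i}$ lies between $y_{t-1,i}$ and $-u_{t,i}$. Hence $\|\y_t\|\le\sqrt m\,G$. Separable problems thus attain the dimension-free worst case exactly, but are exponentially far from the worst case for a given $m$.

\subsection{Gradient Flows with Bounded Forcing}

The recursion \eqref{eq:prox} is the implicit Euler scheme for a forced gradient flow. Since Theorem~\ref{thm:bounded} is uniform in the step size, it passes to the limit.

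\begin{cor}\label{cor:flow}
Let $\varphi$ be closed, proper and convex on $\R^m$, let $\y_0\in\partial\varphi(\w_0)$, and let $\u\in L^\infty(0,\infty;\R^m)$. The solution of $\w'+\partial\varphi(\w)\ni-\u$ with $\w(0)=\w_0$ is Lipschitz on $[0,\infty)$ with constant $(C_m+1)\max\{\|\y_0\|,\|\u\|_\infty\}$.
\end{cor}
\begin{proof}
Use steps of length $h$, and let $\u_t$ be the mean of $\u$ over step $t$. The piecewise linear interpolant of \eqref{eq:prox} has speed $\|\y_t+\u_t\|$, so it has the stated Lipschitz constant by Theorem~\ref{thm:bounded}. For a maximal monotone operator and integrable forcing, these approximations converge to the solution uniformly on bounded intervals as $h\to0$~\cite{ce}.
\end{proof}

\subsection{Connections to Related Work}

Brezis's theorem gives $\w'\in L^2$ for $\u\in L^2$ in any Hilbert space~\cite{brezis,ah}. The corresponding supremum norm estimate is known to fail in infinite dimensions, even for linear equations~\cite{baillon,kp}. Corollary~\ref{cor:flow} shows that it holds for all convex functions in finite dimensions, and Theorem~\ref{thm:exact} measures its failure exactly in discrete time. Exact worst-case analyses are available for batch ADM~\cite{zak} and for the subgradient norm in the error-free proximal point method~\cite{gy}. They do not cover changing losses.

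The closest proof techniques come from the last iterate of the subgradient method. Comparing successive suffix averages, as in \eqref{eq:Minc}, follows Shamir and Zhang~\cite{sz}. The moving reference point in Theorem~\ref{thm:exact} is a dual counterpart of the one used by Zamani and Glineur~\cite{zg}. Beretta et al.~\cite{bccp} showed that the logarithm in the last-iterate error disappears in fixed dimension. These works bound objective values of a fixed Lipschitz function, whereas we bound subgradients of a function with no Lipschitz constant.

The count of nearly obtuse vectors in Theorem~\ref{thm:bounded} is a variant of Rankin's bound~\cite{rankin}. The arc in Lemma~\ref{lem:curve} adapts Whitney's function that is not constant on an arc of critical points~\cite{whitney}. The same change between dimensions three and four is known for critical values of distance functions~\cite{ferry,fu}. Lemmas~\ref{lem:level} and~\ref{lem:steer} are what connect this geometry to the algorithm.

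\section{Conclusions}

When $\bA$ has full row rank, the dual variables of OADM are bounded for every fixed number of constraints, so the constant violation bounds of~\cite{wb} hold without a hypothesis on the iterates in the settings treated here. A bound that is uniform in the regularizer must be exponential in $m$ or grow like $\sqrt{\log T}$, and both rates are attained. We have not determined the best base of the exponential. We have also not treated non-Euclidean Bregman divergences, constraints on $\x$ inside the $\x$-update, or matrices $\bA$ without full row rank.

\begin{thebibliography}{99}\small

\bibitem{ah} W. Arendt and D. Hauer. Maximal $L^2$-regularity in nonlinear gradient systems and perturbations of sublinear growth. \emph{Pure Appl. Anal.}, 2(1), 2020.

\bibitem{assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111, 1983.

\bibitem{baillon} J.-B. Baillon. Caract\`ere born\'e de certains g\'en\'erateurs de semi-groupes lin\'eaires dans les espaces de Banach. \emph{C. R. Acad. Sci. Paris}, 290, 1980.

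\bibitem{bccp} G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 3(1), 2011.

\bibitem{brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{ce} M. G. Crandall and L. C. Evans. On the relation of the operator $\partial/\partial s+\partial/\partial\tau$ to evolution governed by accretive operators. \emph{Israel J. Math.}, 21, 1975.

\bibitem{ferry} S. Ferry. When $\epsilon$-boundaries are manifolds. \emph{Fund. Math.}, 90, 1976.

\bibitem{fu} J. H. G. Fu. Tubular neighborhoods in Euclidean spaces. \emph{Duke Math. J.}, 52, 1985.

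\bibitem{gy} G. Gu and J. Yang. Tight convergence rate in subgradient norm of the proximal point algorithm. arXiv:2301.03175, 2023.

\bibitem{kp} N. J. Kalton and P. Portal. Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators. \emph{J. Aust. Math. Soc.}, 84, 2008.

\bibitem{mjy} M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. \emph{J. Mach. Learn. Res.}, 13, 2012.

\bibitem{rankin} R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.}, 2, 1955.

\bibitem{sz} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{ICML}, 2013.

\bibitem{wb} H. Wang and A. Banerjee. Online alternating direction method (longer version). arXiv:1306.3721, 2013.

\bibitem{whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1, 1935.

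\bibitem{wu} J.-M. Wu. Bilipschitz embedding of Grushin plane in $\R^3$. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 14, 2015.

\bibitem{yn} H. Yu and M. J. Neely. A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints. \emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem{yll} K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

\bibitem{zak} M. Zamani, H. Abbaszadehpeivasti, and E. de Klerk. The exact worst-case convergence rate of the alternating direction method of multipliers. arXiv:2206.09865, 2022.

\bibitem{zg} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

\bibitem{zdh} Y. Zhang, E. Dall'Anese, and M. Hong. Online proximal-ADMM for time-varying constrained convex optimization. arXiv:2005.03267, 2020.

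\end{thebibliography}

\end{document}
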